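# Which Regret Bounds Can Bayesian Model Averaging Attain? Stable Priors and Subspaces of $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regret guarantees Bayesian model averaging (BMA) can give when the prior is arbitrary and the log-likelihood is known only to have bounded curvature. We answer exactly for self-similar bounds, which include bounds of mirror descent type and multiples of the empirical Gaussian complexity. If any prior attains a self-similar bound of index $p$, then a $p$-stable prior attains it, with no loss in the constant. For $1\le p\le2$, this ties the best bound of mirror descent type for a norm to the distortion of that norm in $L_p$. At $p=2$ the best constant equals the distance to Euclidean space.

We then drop self-similarity and prove a dichotomy for logistic regression in an infinite-dimensional Banach space, with features and comparators in the unit balls and a prior on the linear parameter. If the space embeds in $L_p$ for some $1<p\le2$, BMA attains the minimax exponent of regret. In every other space, at every horizon, the best dimension-free guarantee of BMA is exactly that of always predicting $1/2$. This includes spaces where mirror descent has regret $O(\sqrt n)$.

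## 1. Bayesian Model Averaging

In each round of a sequential prediction problem, a forecaster sees a feature vector $x_t$, announces a density for an outcome $y_t$, and pays the negative logarithm of that density at the observed value. BMA fixes a model indexed by $\theta\in\mathbf R^d$ and a prior $P$ before any feature is seen, and always announces the posterior predictive density. If $\ell(\theta)$ is the log-likelihood of the whole sequence, the losses sum to $-\log\mathbb E_Pe^{\ell(\theta)}$. The regret against a comparator $\theta_0$ is therefore

$$\ell(\theta_0)-\log\mathbb E_Pe^{\ell(\theta)}.$$

We adopt the setting of (Anonymous, n.d.). Say that $\ell$ has *curvature at most* $J\succeq0$ if it is twice differentiable on $\mathbf R^d$ and $-\nabla^2\ell\preceq J$. Let $\bar r(P,\theta_0,J)$ be the supremum of the regret over all such $\ell$, and write $|z|_J^2=z^TJz$. By Taylor's theorem the worst cases are quadratic, so

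$$\bar r(P,\theta_0,J)=\sup_{s\in\mathbf R^d}\ -\log\mathbb E_P\exp\Big(s^T(\theta-\theta_0)-\tfrac12|\theta-\theta_0|_J^2\Big).\tag{1}$$

Here $s$ is the score at $\theta_0$. In *Gaussian regression*, where $y_t$ is modeled as $\mathcal N(\theta^Tx_t,1)$, the curvature is $J=\sum_tx_tx_t^T$, and every score occurs when $J\succ0$. Since $\bar r$ increases with $J$, upper bounds that are continuous in $J$ need only be proved for $J\succ0$.

For a Gaussian prior, (1) is the bound of (Kakade & Ng, 2004) in its matrix form:

$$\bar r(\mathcal N(0,\Sigma),\theta_0,J)=\tfrac12\theta_0^T\Sigma^{-1}\theta_0+\tfrac12\log\det(I+J\Sigma).\tag{2}$$

A single prior gives (2) for every design, but the comparator is measured in a Euclidean norm. Our question is what other guarantees of this kind become available when any prior is allowed.

## 2. Overview

In Section 3 we determine which self-similar bounds are attainable. Theorem 1 reduces the search over all priors to a search over stable laws, and gives an explicit criterion for symmetric bounds. Section 4 treats features in a subspace of $L_p$. There a stable prior satisfies a bound whose constant no online strategy for Gaussian regression can improve, and for $1<p\le2$ it also satisfies an extension of (2). Section 5 shows that bounds of mirror descent type force this geometry. Section 6 proves the dichotomy for logistic regression, which assumes nothing about the form of the bound.

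The bounds for arbitrary priors in (Anonymous, n.d.) contain the score and a Gaussian integral against the prior, and that paper leaves the integral as an open problem.[^1] Regret bounds for particular priors appear in (Kakade & Ng, 2004; Seeger et al., 2008; Huggins & Tenenbaum, 2015; Shamir, 2020). Without adversarial features, some prior is known to be nearly optimal for expected regret (Ryabko, 2018), and asymptotically for smooth models of fixed dimension (Takeuchi & Barron, 2024).

For unrestricted algorithms and Lipschitz losses, the relevant geometry is understood. Martingale type governs mirror descent (Srebro et al., 2011), and decoupling inequalities govern bounds by the empirical Rademacher complexity (Foster et al., 2017). We know of no such characterization in the literature on BMA.

Several of our tools come from elsewhere. The map in the proof of Theorem 1 is a smoothing transform (Durrett & Liggett, 1983). The special function and sharp constant of Section 4 are those of (Davis, 1976), and for $p=1$ they also govern prediction with two experts (Harvey et al., 2020). The use of stable random vectors to detect subspaces of $L_p$ is classical in Banach space theory (Rosenthal, 1973). The closest algorithmic relative of Section 6 is the equivalence of sketching and embedding in (Andoni et al., 2018).

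[^1]: Theorem 6 of that paper proposes a score-free bound, but its proof assumes that a tilted prior has mean $\theta_0$. For $P=\mathcal N(0,1)$ and $J=1$ it gives $\frac12\log2+\frac14\theta_0^2$, which is below the exact value (2). We do not use it.

## 3. General Regret Bounds

A *bound* is a function $\rho(\theta_0,J)\in[0,\infty]$, defined for $\theta_0\in\mathbf R^d$ and $J\succ0$. A prior $P$ *attains* it if $\bar r(P,\cdot,\cdot)\le\rho$ everywhere. We call $\rho$ *self-similar of index* $p\in(0,2]$ if

$$\rho(a^{p-1}\theta_0,\,a^2J)=a^p\rho(\theta_0,J)\qquad\text{for all }a>0.$$

The relaxation of (2) with $\operatorname{tr}(J\Sigma)$ in place of the log-determinant has index 2. The bounds of mirror descent type in Section 5 have any index in $[1,2]$. Index 1 includes every bound of the form $\varphi(\theta_0)\sqrt{\operatorname{tr}J}$. It also includes, for any bounded set $K$, the bound equal to

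$$C\,\mathbb E\sup_{\theta\in K}\sum_tg_t\theta^Tx_t$$

on $K$ and to $\infty$ elsewhere, where $J=\sum_tx_tx_t^T$. Throughout, $g,g_1,g_2,\dots$ are independent standard normal variables.

A law is *strictly $p$-stable* if $a\theta+b\theta'$ has that law whenever $\theta,\theta'$ are independent draws from it and $a,b>0$ satisfy $a^p+b^p=1$. The symmetric ones are the laws $P_\mu$ with characteristic function $e^{-\psi}$, where

$$\psi(\xi)=\int|v^T\xi|^p\,d\mu(v)$$

and $\mu$ is a finite measure on the Euclidean unit sphere (Samorodnitsky & Taqqu, 1994). Define

$$k_p(u)=e^{u^2/2}\,\mathbb E\big[|g|^p\cos(ug)\big],$$

$$H_J(s)=s^T\theta_0+\int|v|_J^p\;k_p\!\Big(\frac{s^Tv}{|v|_J}\Big)d\mu(v),\qquad R_\mu(\theta_0,J)=\sup_sH_J(s).$$

**Theorem 1.** *Let $\rho$ be self-similar of index $p\in(0,2]$.*

*(a) If some prior attains $\rho$, then a strictly $p$-stable prior attains $\rho$.*

*(b) Suppose $\rho$ is even in $\theta_0$. Then some prior attains $\rho$ if and only if $R_\mu\le\rho$ for some $\mu$. In that case $P_\mu$ attains it.*

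*(c) If no strictly $p$-stable prior attains $\rho$, there is a $\delta>0$ with the following property. For every $N$ and every prior on $(\mathbf R^d)^N$, there are comparators $\theta_{0,i}$ and functions $\ell_i$ of curvature at most $J_i\succ0$ for which the regret on $\sum_{i\le N}\ell_i(\theta_i)$ is at least*

$$\sum_{i=1}^N\rho(\theta_{0,i},J_i)+\delta N.$$

Part (c) shows that a failure of the criterion cannot be absorbed into a lower-order term. It accumulates linearly over independent tasks, even if the prior couples them.

### 3.1. Proofs

The first lemma says that worst-case regret is subadditive under convolution of priors. It depends on having taken the supremum over the score.

**Lemma 2.** *Let $\theta\sim P$ and $\theta'\sim P'$ be independent, let $a,b>0$, and let $Q$ be the law of $a\theta+b\theta'$. Then*

$$\bar r(Q,a\theta_1+b\theta_2,J)\le\bar r(P,\theta_1,a^2J)+\bar r(P',\theta_2,b^2J).$$

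*Proof.* Let $\ell$ have curvature at most $J$. For fixed $\theta$, the function $\theta'\mapsto\ell(a\theta+b\theta')$ has curvature at most $b^2J$. Hence

$$\mathbb E_{\theta'}e^{\ell(a\theta+b\theta')}\ge e^{-\bar r(P',\theta_2,b^2J)}\,e^{\ell(a\theta+b\theta_2)}.$$

Now average over $\theta$, using that $\theta\mapsto\ell(a\theta+b\theta_2)$ has curvature at most $a^2J$. □

**Lemma 3.** *The prior $P_\mu$ attains $R_\mu$. If it attains a self-similar bound $\rho$ of index $p$, then $R_\mu\le\rho$.*

*Proof.* Let $f_J(y)=e^{-|y|_J^2/2}$, so that $f_J(y)=\mathbb E\cos(\xi^Ty)$ for $\xi\sim\mathcal N(0,J)$. For $\theta\sim P_\mu$ and $t\ge0$, put

$$m_t(y)=\mathbb E f_J(y-t^{1/p}\theta)=\mathbb E\big[\cos(\xi^Ty)\,e^{-t\psi(\xi)}\big].\tag{3}$$

This is continuously differentiable in $(t,y)$, including at $t=0$. Setting $s=Jy$ in (1) gives

$$\bar r(P_\mu,\theta_0,J)=\sup_y\log\frac{f_J(y)}{m_1(y+\theta_0)}.\tag{4}$$

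Fix $v$ and let $u=v^TJy/|v|_J$. We can write $v^T\xi=|v|_J\,g$, and then $\xi^Ty$ is $ug$ plus an independent centered normal variable of variance $|y|_J^2-u^2$. Integrating over $v$, we obtain

$$\mathbb E\big[\psi(\xi)\cos(\xi^Ty)\big]=f_J(y)\int|v|_J^p\,k_p\!\Big(\frac{v^TJy}{|v|_J}\Big)d\mu(v).\tag{5}$$

By (3), $-\partial_tm_t(y)$ is the average of (5) at the point $y-t^{1/p}\theta$. Also $\nabla f_J(y)=-Jy\,f_J(y)$. With $Y=y+t\theta_0-t^{1/p}\theta$, it follows that

$$\frac d{dt}m_t(y+t\theta_0)=-\mathbb E\big[f_J(Y)H_J(JY)\big]\ge-R_\mu(\theta_0,J)\,m_t(y+t\theta_0).\tag{6}$$

Integrating the logarithmic derivative over $[0,1]$ and using (4) proves the first claim.

For the second, let $t=a^p$ and apply the bound $\rho$ at $(a^{p-1}\theta_0,a^2J)$ with score $aJy$. This gives

$$m_t(y+t\theta_0)\ge e^{-t\rho(\theta_0,J)}f_J(y).$$

When $\rho(\theta_0,J)$ is finite, the two sides agree at $t=0$. Comparing derivatives there, the equality in (6) yields $H_J(Jy)\le\rho(\theta_0,J)$ for every $y$. □

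*Proof of Theorem 1.* We may assume that $\rho_*=\rho(\theta_*,J_*)$ is finite for some $(\theta_*,J_*)$.

**(a)** Let $\mathcal S$ be the set of priors attaining $\rho$. By (1), it is defined by lower bounds on integrals of bounded continuous functions. So it is weakly closed and closed under mixtures. For $P\in\mathcal S$, self-similarity and the choice $s=0$ give

$$\mathbb E_P\exp\big(-\tfrac12|a\theta-a^p\theta_*|_{J_*}^2\big)\ge e^{-a^p\rho_*}.$$

Thus $P(|a\theta-a^p\theta_*|_{J_*}>1)\to0$ as $a\to0$, uniformly over $\mathcal S$. Hence $\mathcal S$ is tight, and therefore compact.

Let $T(P)$ be the law of

$$U^{1/p}\theta+(1-U)^{1/p}\theta',$$

where $U$ is uniform on $[0,1]$, $\theta$ and $\theta'$ have law $P$, and the three are independent. The map $T$ is weakly continuous.

Suppose $P\in\mathcal S$ and $a^p+b^p=1$. Apply Lemma 2 with $\theta_1=a^{p-1}\theta_0$ and $\theta_2=b^{p-1}\theta_0$. The law of $a\theta+b\theta'$ then has worst-case regret at most $(a^p+b^p)\rho(\theta_0,J)=\rho(\theta_0,J)$. Mixing over $U$ shows that $T(\mathcal S)\subset\mathcal S$. By the Schauder–Tychonoff theorem, $T$ has a fixed point $P\in\mathcal S$.

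Let $\hat P$ be its characteristic function. Fix $\xi$ and put $h(t)=\hat P(t^{1/p}\xi)$. The fixed point equation reads

$$t\,h(t)=\int_0^th(z)h(t-z)\,dz.$$

The Laplace transform $L$ of $h$ therefore satisfies $-L'=L^2$. Since $\lambda L(\lambda)\to h(0)=1$ as $\lambda\to\infty$, the function $L$ is nonzero for large $\lambda$, and there $(1/L)'=1$. So $L(\lambda)=1/(\lambda+c)$ for a complex constant $c$, and $h(t)=e^{-ct}$. Consequently $\hat P(a\xi)\hat P(b\xi)=\hat P(\xi)$ whenever $a^p+b^p=1$, and $P$ is strictly $p$-stable.

**(b)** If $\rho$ is even and $\mathcal S$ is nonempty, averaging a member with its reflection gives a symmetric member. The symmetric members form a compact convex set preserved by $T$. The argument above then produces some $P_\mu\in\mathcal S$, and Lemma 3 gives $R_\mu\le\rho$. The converse is the first claim of Lemma 3.

**(c)** Call $e^{\rho(\theta_0,J)}$ times the integrand in (1) a *test*, whenever $\rho(\theta_0,J)$ is finite. Tests are positive, continuous, and vanish at infinity. The infimum of $\int f\,dP$ over tests $f$ is upper semicontinuous on the vaguely compact set of subprobability measures, so it has a maximum $w$. If $w\ge1$, then adding mass to a maximizer gives a prior attaining $\rho$, which (a) excludes. Choose $\delta>0$ with $w<e^{-\delta}$.

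Given a prior on $(\mathbf R^d)^N$, choose a test $f_1$ with $\mathbb Ef_1(\theta_1)\le e^{-\delta}$. Reweight the prior by $f_1(\theta_1)$ and normalize. Choose $f_2$ in the same way for the new marginal of $\theta_2$, and continue. Then $\mathbb E\prod_if_i(\theta_i)\le e^{-\delta N}$, which is the claim. □

### Discussion

Theorem 1 is not confined to linear models. Take $\theta$ to be the vector of values of a regression function on a finite input set, and put $\rho=\infty$ unless $J$ is diagonal. The theorem then covers arbitrary function classes and arbitrary priors on functions, with the diagonal entries of $J$ acting as real weights on the inputs.

## 4. With Stable Prior

Let $1\le p\le2$ and $1/p+1/q=1$. Features carry a norm $\|\cdot\|$, and parameters carry the dual norm $\|\cdot\|_*$. For $p=1$ we read $\frac1q\|\theta_0\|_*^q$ as $0$ on the dual unit ball and $\infty$ outside it.

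In terms of Kummer's function, $k_p(u)=k_p(0)\,M(-\frac p2,\frac12,\frac{u^2}2)$. Its Taylor coefficients after the constant term are nonpositive, and the coefficient of $u^2$ is negative. So $k_p$ has a unique positive zero $\nu_p$. We have $\nu_1=1.3069\ldots$, while $k_2(u)=1-u^2$ gives $\nu_2=1$.

The same expansion shows that $z\mapsto-k_p(z^{1/p})$ is convex and increasing. Let $1/\alpha_p$ be its slope at $z=\nu_p^p$. The tangent line there gives

$$|u|^p+\alpha_pk_p(u)\le\nu_p^p\qquad\text{for all }u.\tag{7}$$

No other coefficient can replace $\alpha_p$ in (7), because equality at $u=\nu_p$ forces the derivative to vanish there.

**Theorem 4.** *Let $1\le p\le2$, and suppose the norm has the form $\|x\|^p=\int|v^Tx|^pd\mu_0(v)$. Let $P$ have characteristic function $\exp(-\alpha_p\|x\|^p/p)$. Then*

$$\bar r(P,\theta_0,J)\le\frac1q\|\theta_0\|_*^q+\frac{\nu_p^p}p\int|v|_J^p\,d\mu_0(v).\tag{8}$$

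*If $J=\sum_tx_tx_t^T$, the integral is at most $\sum_t\|x_t\|^p$. No online strategy for Gaussian regression, Bayesian or not, satisfies (8) for all finite sequences and all comparators with a smaller constant in place of $\nu_p$.*

*Proof.* We have $P=P_\mu$ for $\mu=\alpha_p\mu_0/p$. By (7),

$$H_J(s)\le s^T\theta_0-\frac1p\|s\|^p+\frac{\nu_p^p}p\int|v|_J^pd\mu_0.$$

Young's inequality bounds $R_\mu$ by the right side of (8), and Lemma 3 applies. The estimate for the integral follows from $(\sum_ta_t^2)^{p/2}\le\sum_t|a_t|^p$.

Suppose a strategy satisfies (8) with constant $C$. Fix a unit vector $x$, take $x_t=\varepsilon x$ and $y_t=g_t$, and let $S_t=g_1+\dots+g_t$. Stop at a bounded stopping time $\tau$. The data follow the parameter $0$, so the expected loss of the strategy is at least that of $0$.

Choose $\theta_0$ to be $\varepsilon^{p-1}|S_\tau|^{p-1}\operatorname{sgn}(S_\tau)$ times a norming functional of $x$. Its loss is below that of $0$ by

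$$\varepsilon^p|S_\tau|^p-\tfrac12\varepsilon^{2p}|S_\tau|^{2p-2}\tau,$$

while the assumed bound on the regret equals

$$\varepsilon^p\big(\tfrac1q|S_\tau|^p+\tfrac1pC^p\tau^{p/2}\big).$$

Take expectations, divide by $\varepsilon^p$, and let $\varepsilon\to0$. We get $\mathbb E|S_\tau|^p\le C^p\,\mathbb E\tau^{p/2}$. By scaling, discretization and Fatou's lemma, the same inequality holds for Brownian motion at every finite stopping time. For $0<p\le2$, the least $C$ with this property is $\nu_p$ (Davis, 1976). □

The same prior also has logarithmic regret when the curvature is large. Define

$$\Phi(J)=-\log\mathbb E_Pe^{-|\theta|_J^2/2},\qquad\kappa_p=\frac{\nu_p^p}{\alpha_pk_p(0)}.$$

**Theorem 5.** *Under the conditions of Theorem 4, with $1<p\le2$,*

$$\bar r(P,\theta_0,J)\le\frac1q\|\theta_0\|_*^q+\kappa_p\Phi(J).\tag{9}$$

*If the norm is that of $\ell_p^d$, so that $P$ has independent coordinates, then*

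$$\Phi(J)\le\frac1p\log\sum_{S\subset\{1,\dots,d\}}\det(c_pJ_S)^{p/2}.\tag{10}$$

*Here $J_S$ is a principal submatrix, the empty determinant is $1$, and $c_p=\frac\pi2\big(\alpha_p\Gamma(1+p)\big)^{2/p}$.*

Since $\alpha_2=\kappa_2=1$, the case $p=2$ of (9) is exactly (2). We defer the proof of (10) to Appendix A.

*Proof of (9).* By weak approximation we may assume that $\mu$ has finite support $v_1,\dots,v_m$. A symmetric stable variable is a scale mixture of centered normal variables. So $t^{1/p}\theta$ is conditionally $\mathcal N(0,\Sigma)$, where

$$\Sigma=t^{2/p}\sum_iT_iv_iv_i^T$$

for independent $T_i\ge0$. Put $A=(J^{-1}+\Sigma)^{-1}$ and $W=\det(I+J\Sigma)^{-1/2}$.

Weighting $\mathcal N(0,J)$ by $e^{-\xi^T\Sigma\xi/2}$ gives $W$ times $\mathcal N(0,A)$. With $y_t=y+t\theta_0$, equations (3) and (5) therefore give

$$m_t(y_t)=\mathbb E[Wf_A(y_t)],\qquad-\frac d{dt}m_t(y_t)=\mathbb E[Wf_A(y_t)H_A(Ay_t)].\tag{11}$$

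Let $\omega(A)=k_p(0)\int|v|_A^pd\mu$. The proof of Theorem 4 shows that $H_A\le\frac1q\|\theta_0\|_*^q+\kappa_p\omega(A)$.

As a function of $(T_i)$, the weight $W$ is log-supermodular, because

$$\partial_i\partial_j\log W=\tfrac12t^{4/p}(v_i^TAv_j)^2\ge0.$$

The FKG inequality says that increasing functions are nonnegatively correlated under a product measure reweighted in this way (Karlin & Rinott, 1980). Now $f_A(y_t)$ increases in each $T_i$, and $\omega(A)$ decreases. Hence

$$\frac{\mathbb E[Wf_A(y_t)\,\omega(A)]}{\mathbb E[Wf_A(y_t)]}\le\frac{\mathbb E[W\omega(A)]}{\mathbb EW}=-\frac d{dt}\log m_t(0),$$

where the equality is (11) with $y=\theta_0=0$. Thus

$$-\frac d{dt}\log m_t(y_t)\le\frac1q\|\theta_0\|_*^q-\kappa_p\frac d{dt}\log m_t(0).$$

Integrate over $[0,1]$, and use (4) and $m_1(0)=e^{-\Phi(J)}$. □

**Corollary 6 (stable process regression).** *Let $1<p\le2$, and assign a function $\varphi_z\in L_p$ to each input $z$. Let the prior be the process $f$ with*

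$$\mathbb E\exp\Big(i\sum_ja_jf(z_j)\Big)=\exp\Big(-\frac{\alpha_p}p\Big\|\sum_ja_j\varphi_{z_j}\Big\|_p^p\Big).$$

*Let $\ell(f)=\sum_{t\le n}\ell_t(f(z_t))$, with $-\ell_t''\le c$ on $\mathbf R$ for some $c>0$. For every $b\in L_q$, the regret against $f_0(z)=\int b\,\varphi_z$ is at most*

$$\frac1q\|b\|_q^q-\kappa_p\log\mathbb E\exp\Big(-\frac c2\sum_tf(z_t)^2\Big).$$

*Proof.* Apply (9) to the span of $\varphi_{z_1},\dots,\varphi_{z_n}$. On this span, $b$ is a functional of norm at most $\|b\|_q$. □

For $p=2$ this is the Gaussian process bound of (Seeger et al., 2008).

## 5. General Norms

Let $E=(\mathbf R^d,\|\cdot\|)$ be any normed space. Define $C_p(E)$ as the infimum of the constants $C$ for which some prior satisfies the bound of mirror descent type

$$\bar r\Big(P,\theta_0,\sum_tx_tx_t^T\Big)\le\frac1q\|\theta_0\|_*^q+\frac{C^p}p\sum_t\|x_t\|^p\tag{12}$$

for all $\theta_0$ and all finite sequences. Let $D_p(E)$ be the distortion of $E$ in $L_p$. This is the least $D$ for which some norm $\|\cdot\|_0$ of the form in Theorem 4 satisfies $\|x\|\le\|x\|_0\le D\|x\|$.

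**Theorem 7.** *For $1\le p\le2$,*

$$\max\Big\{\nu_p,\ \sqrt{\tfrac p2\log D_p(E)}\Big\}\le C_p(E)\le\nu_pD_p(E).$$

*We have $C_p(E)=\nu_p$ if and only if $D_p(E)=1$. For $p=2$ we have $C_2(E)=D_2(E)$.*

*Proof.* The upper bound is Theorem 4 applied to $\|\cdot\|_0$, whose dual norm is at most $\|\cdot\|_*$.

Suppose (12) holds. Let $N(J)$ be the infimum of $\sum_t\|x_t\|^p$ over all representations $J=\sum_tx_tx_t^T$. The bound $\frac1q\|\theta_0\|_*^q+\frac1pC^pN(J)$ is attained, even, and self-similar of index $p$. Take $\mu$ from Theorem 1(b) and optimize over $\theta_0$. For all $s$ and all $J\succ0$,

$$\|s\|^p+p\int|v|_J^p\,k_p\!\Big(\frac{s^Tv}{|v|_J}\Big)d\mu\le C^pN(J).$$

For a unit vector $x$, choose $s=ux$ and $J=xx^T+\varepsilon^2I$. Then $N(J)\le1+O(\varepsilon^p)$, and the argument of $k_p$ is bounded by $|u|$. Letting $\varepsilon\to0$ gives

$$|u|^p+\alpha(x)k_p(u)\le C^p\quad\text{for all }u,\qquad\text{where }\alpha(x)=p\int|v^Tx|^pd\mu.\tag{13}$$

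Taking $u=\nu_p$ shows that $C\ge\nu_p$.

Next take $u=0$ and $u=2^{1/p}C$. Since $|k_p(u)|\le k_p(0)e^{u^2/2}$, we get

$$e^{-2C^2}\,\frac{C^p}{k_p(0)}\le\alpha(x)\le\frac{C^p}{k_p(0)}$$

on the unit sphere. So $\alpha^{1/p}$ is a norm of the required form, and $D_p(E)^p\le e^{2C^2}$.

The values of $\alpha(x)\ge0$ permitted by (13) form a compact set. As $C\downarrow\nu_p$, these sets decrease to $\{\alpha_p\}$, by the remark after (7). Hence $C_p(E)=\nu_p$ forces $D_p(E)=1$. The converse follows from the upper bound.

Finally, for $p=2$, condition (13) reads $u^2+\alpha(x)(1-u^2)\le C^2$ for all $u$. This forces $1\le\alpha(x)\le C^2$, so $D_2(E)\le C$. □

### Discussion

For features in $\ell_r^d$ with $2<r<\infty$, Theorem 7 gives $C_2=d^{1/2-1/r}$. This dependence on the dimension is a cost of using a fixed prior.

To see this in Gaussian regression, let $F_t$ be the maximum over $\theta$ of the likelihood of the first $t$ rounds times $e^{-\|\theta\|_*^2/2}$. Predict with the density proportional to $F_t$ as a function of $y_t$, which is a sequential normalized maximum likelihood rule. The function $\frac12\|\theta\|_*^2$ is $\frac1{r-1}$-strongly convex in the dual norm. Expanding about the previous maximizer therefore gives

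$$\int F_t\,dy_t\le F_{t-1}\sqrt{1+(r-1)\|x_t\|^2}.$$

By telescoping, the regret of this strategy obeys the bound in (12) with $p=2$ and $C=\sqrt{r-1}$, in every dimension.

## 6. Logistic Regression

The lower bounds above use very short feature vectors and unrestricted outcomes. We now show that the same geometry decides whether BMA learns at all from binary outcomes and features of nearly unit length.

Let $X$ be an infinite-dimensional real Banach space, and let $\sigma(a)=1/(1+e^{-a})$. For a finite-dimensional subspace $E\subset X$, consider the model that gives the label $y\in\{\pm1\}$ probability $\sigma(y\theta^Tx)$. Features lie in the unit ball of $E$, and comparators lie in the unit ball of $E^*$.

Let $B_n(X)$ be the supremum over $E$ of the best worst-case regret of BMA over $n$ rounds. The prior may be any distribution on $E^*$, and may depend on $E$ and $n$. Define $V_n(X)$ in the same way, allowing all online strategies.

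The prior concentrated at $0$ always predicts $1/2$. Its worst-case regret is $\gamma n$, where $\gamma=\log(2\sigma(1))$.

Recall that $X$ has *type* $p$ if $\mathbb E\|\sum_i\pm x_i\|^p\le T^p\sum_i\|x_i\|^p$ for some constant $T$, with independent random signs. Let $p(X)\in[1,2]$ be the supremum of its types.

**Theorem 8.** *(a) If $X$ is isomorphic to a subspace of an $L_p$ space for some $1<p\le2$, then $p(X)>1$, and both $B_n(X)$ and $V_n(X)$ are $n^{1/p(X)+o(1)}$.*

*(b) Otherwise, $B_n(X)=\gamma n$ for every $n$. Moreover, for every $n$ there is an $E$ on which every prior has expected regret at least $0.11\,n$ against the true parameter, for some well-specified i.i.d. distribution of the data with features and parameter in the unit balls.*

We use two classical facts.

- For every $m$ and $\varepsilon>0$, the space $X$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_{p(X)}^m$ (Maurey & Pisier, 1976).
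- The space $X$ embeds isomorphically in an $L_p$ space if and only if $D_p(E)$ is bounded over its finite-dimensional subspaces (Lindenstrauss & Pełczyński, 1968).

We also use two lemmas. The first is the standard dual form of non-embeddability, proved in Appendix B. The second builds features with a large margin that no fixed functional can detect.

**Lemma 9.** *If $1<D<D_p(E)$, there are finitely supported random unit vectors $x,u\in E$ such that $D^p\,\mathbb E|\theta^Tx|^p\le\mathbb E|\theta^Tu|^p$ for all $\theta\in E^*$.*

**Lemma 10.** *In case (b), fix $n$ and $\varepsilon\in(0,1)$. There are a subspace $E$ and a random pair $(\theta_0,\mathcal D)$ with the following properties.*

1. *We have $\|\theta_0\|_*\le1$, and $\mathcal D$ is a distribution on $\{x\in E:\|x\|\le1,\ \theta_0^Tx\ge1-\varepsilon\}$.*
2. *Given the pair, draw $x_1,\dots,x_n$ independently from $\mathcal D$. For every fixed $\theta\in E^*$, the unconditional law of $(\theta^Tx_t)_{t\le n}$ is within $\varepsilon$ in total variation of a law invariant under all coordinate sign changes.*

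*Proof.* Suppose first that $p(X)=1$. Take $m>n^2/\varepsilon$ and vectors $e_1,\dots,e_m$ in the unit ball with $\|\sum_ia_ie_i\|\ge(1-\varepsilon)\sum_i|a_i|$. Let $E$ be their span, and draw independent uniform signs $\zeta_i$. Put $\theta_0^Te_i=(1-\varepsilon)\zeta_i$, and let $\mathcal D$ be uniform on the vectors $\zeta_ie_i$. The $n$ sampled indices are distinct with probability at least $1-\varepsilon$, and on that event their signs are independent.

Now suppose that $p(X)>1$. Choose $1<p<p_1$ such that $X$ has type $p_1$. Since $X$ does not embed in $L_p$, Lemma 9 applies in a suitable $E$ with $D$ as large as we wish.

Let the vector $u$ from that lemma equal $u_j$ with probability $\lambda_j$, and put

$$Z=\sum_j\lambda_j^{1/p}S_ju_j,$$

where the $S_j$ are independent with characteristic function $e^{-|\xi|^p}$. We claim that

$$\mathbb P(\|Z\|>R)\le c\,R^{-p}\qquad\text{for all }R>0,\tag{14}$$

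with $c$ independent of $E$ and $D$.

Indeed, $\mathbb P(|S_j|>z)\le c'z^{-p}$. So the probability that some coefficient of $Z$ exceeds $R$ in absolute value is at most $c'R^{-p}$. Replace such coefficients by zero. The truncated coefficients are independent and symmetric, and their absolute $p_1$-th moments sum to at most

$$\frac{c'p_1}{p_1-p}\,R^{p_1-p}.$$

The type inequality and Markov's inequality now give (14).

Fix $\eta\in(0,\varepsilon/2)$. Draw $x$ as in Lemma 9, and let $\theta_0$ be a norming functional of $x$. Given $x$, let $\mathcal D$ be the law of

$$(1-\eta)x+\eta^2Z\qquad\text{conditioned on }\|Z\|\le1/\eta.$$

Property 1 follows from the triangle inequality. By (14), removing the conditioning changes the law of the sample by at most $nc\eta^p$ in total variation.

Fix $\theta$, and let $\beta=(\mathbb E|\theta^Tu|^p)^{1/p}$. Without the conditioning,

$$\theta^Tx_t=(1-\eta)\theta^Tx+\eta^2\beta S_t',$$

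where the $S_t'$ are independent copies of $S_1$, independent of $x$. If $\beta=0$, then $\theta^Tx=0$ almost surely and all these values vanish.

Otherwise, the density of $S_1$ is symmetric, unimodal and at most $1$. A shift by $a$ therefore changes its law by at most $|a|$ in total variation. So the law of $(\theta^Tx_t)_t$ differs from that of $(\eta^2\beta S_t')_t$ by at most

$$\frac{n\,\mathbb E|\theta^Tx|}{\eta^2\beta}\le\frac n{\eta^2D}.$$

The latter law is invariant under sign changes. To finish, choose $\eta$ small and then $D$ large. □

*Proof of Theorem 8.* **(a)** The space $L_p$ has type $p$, so $p(X)\ge p>1$.

If $\|\cdot\|_0$ has the form in Theorem 4, then $\|x\|_0$ is a constant multiple of $\mathbb E|\theta^Tx|$ for the $p$-stable vector $\theta\sim P_{\mu_0}$. Hence $D_1(E)\le D_p(E)\le D$ for some $D$ independent of $E$.

The logistic log-likelihood has curvature at most $\frac14\sum_tx_tx_t^T$. Theorem 4 with index $1$ therefore gives a prior, not depending on $n$, with regret at most

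$$\frac{\nu_1D}{2\,\mathbb E|g|}\ \mathbb E\Big\|\sum_tg_tx_t\Big\|.$$

This is $O(n^{1/p_1})$ for every type $p_1$ of $X$.

For the lower bound, take features $e_1,\dots,e_n$ in the unit ball with $\|\sum_ta_te_t\|\ge\frac12\|a\|_{p(X)}$, and independent uniform labels. Every strategy has expected loss at least $n\log2$. Let $b=\frac12n^{1/p(X)-1}$. The functional on the span with $\theta_0^Te_t=by_t$ has norm at most $1$, by Hölder's inequality. By concavity, $\log(2\sigma(b))\ge\gamma b$. Thus

$$B_n(X)\ge V_n(X)\ge\tfrac\gamma2\,n^{1/p(X)}.$$

**(b)** Draw features as in Lemma 10, and let every label be $+1$. For a prior $P$, the loss of BMA is $-\log M$, where

$$M=\mathbb E_{\theta\sim P}\prod_t\sigma(y_t\theta^Tx_t).$$

The product lies in $[0,1]$. Since $\sigma(a)+\sigma(-a)=1$, its mean under any sign-invariant law of $(\theta^Tx_t)_t$ is $2^{-n}$. Fubini's theorem gives $\mathbb EM\le2^{-n}+\varepsilon$. By Jensen's inequality, the expected regret against $\theta_0$ is at least

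$$n\log\sigma(1-\varepsilon)-\log(2^{-n}+\varepsilon).$$

This holds for every prior on $E^*$. Letting $\varepsilon\to0$ gives $B_n(X)\ge\gamma n$, and the prior at $0$ gives equality.

For the last claim, draw the labels from the model at $\theta_0$. With probability at least $1-n\varepsilon$, they can be coupled to agree with labels that are independent of the features and equal $+1$ independently with probability $\sigma(1)$. Hence $\mathbb EM\le2^{-n}+(n+1)\varepsilon$.

As $\varepsilon\to0$, the resulting lower bound on the expected loss of BMA tends to $n\log2$. The expected loss of $\theta_0$ tends to $n$ times the binary entropy of $\sigma(1)$. The difference is $0.1109\ldots$ per round. For small $\varepsilon$, some value of the pair $(\theta_0,\mathcal D)$ therefore gives expected regret at least $0.11\,n$. □

### 6.1. Discussion

For $2<r<\infty$, the space $\ell_r$ does not have cotype 2, so it embeds in no $L_p$ with $p\le2$. It falls under case (b), although mirror descent gives $V_n(\ell_r)=O(\sqrt n)$. Thus minimizing a regularized loss can give dimension-free guarantees where averaging against any prior on the same parameters gives none.

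The proof shows where the difference arises. Each feature is close to the hidden direction $x$. But for any functional chosen in advance, the small perturbation $\eta^2Z$ has a much larger effect than $x$ does. A regularized estimator escapes because it chooses its functional after seeing the features.

## 7. Conclusions

For self-similar guarantees under a curvature bound, stable priors are exactly as powerful as arbitrary priors. For linear models, the geometry of BMA is that of subspaces of $L_p$ with $p\le2$, and Gaussian priors correspond to the endpoint $p=2$. In dimension-free logistic regression there is no intermediate behavior. Either BMA attains the minimax exponent, or no prior improves on predicting $1/2$ in the worst case.

Theorems 7 and 8 concern priors on the linear parameter. Priors on nonlinear predictors are covered by Theorem 1, but we do not have a geometric description of the spaces in which they succeed. We have also not considered the cost of computing the predictions.

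## References

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. *SIAM Journal on Computing*, 47, 2018.

Anonymous. On sequential regret bounds for Bayesian model averaging. Manuscript submitted to ICML, n.d.

Davis, B. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal*, 43, 1976.

Durrett, R. and Liggett, T. M. Fixed points of the smoothing transformation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 64, 1983.

Foster, D. J., Rakhlin, A., and Sridharan, K. ZigZag: A new approach to adaptive online learning. arXiv:1704.04010, 2017.

Gordon, Y., Meyer, M., and Reisner, S. Zonoids with minimal volume-product: a new proof. *Proceedings of the AMS*, 104, 1988.

Harvey, N. J. A., Liaw, C., Perkins, E., and Randhawa, S. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.

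Huggins, J. H. and Tenenbaum, J. B. Risk and regret of hierarchical Bayesian learners. arXiv:1505.04984, 2015.

Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

Lindenstrauss, J. and Pełczyński, A. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Mathematica*, 29, 1968.

Maurey, B. and Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

Meckes, M. W. Magnitude and Holmes–Thompson intrinsic volumes of convex bodies. arXiv:2206.02600, 2022.

Mourtada, J. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

Rosenthal, H. P. On subspaces of $L^p$. *Annals of Mathematics*, 97, 1973.

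Ryabko, D. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.

Samorodnitsky, G. and Taqqu, M. S. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

Shamir, G. I. Logistic regression regret: What's the catch? arXiv:2002.02950, 2020.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. In *NIPS*, 2011.

Takeuchi, J. and Barron, A. R. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

## A. Proof of (10) (Determinant Bound)

The argument is in the spirit of the proof of Reisner's inequality in (Gordon et al., 1988). Related estimates in terms of intrinsic volumes appear in (Meckes, 2022; Mourtada, 2026).

Let $G$ be a standard Gaussian vector, and put

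$$F(v_1,\dots,v_m)=\mathbb E\exp\Big(-\sum_i|v_i^TG|^p\Big).$$

Let $\Delta_S$ be the Gram determinant of $(v_i)_{i\in S}$, and let $c_0=p\,\Gamma(1+p)$ and $c=c_0(\pi/2)^{p/2}$. We show that

$$F^{-p}\le\sum_Sc^{|S|}\Delta_S^{p/2}.\tag{15}$$

By (3), the choice $v_i=(\alpha_p/p)^{1/p}J^{1/2}e_i$ makes $F=e^{-\Phi(J)}$, so (15) gives (10).

First we need a scalar estimate. For $a\ge0$, let $\beta=(1+c_0a^p)^{1/p}$. Jensen's inequality under the exponential distribution of rate $\beta$ gives

$$\int_0^\infty e^{-z-(az)^p}dz\ge\frac1\beta\exp\Big(1-\frac1\beta-\frac{\Gamma(1+p)a^p}{\beta^p}\Big)\ge\frac1\beta.\tag{16}$$

The last step uses $1-\beta^{-1}\ge(1-\beta^{-p})/p$.

We prove (15) by induction on $m$. The case $m=0$ is trivial, and we may assume $v_m\ne0$. Let $e=v_m/|v_m|$. Put $F_1=F(v_1,\dots,v_{m-1})$, and let $F_2$ be the same quantity for the projections of these vectors onto $e^\perp$. Define

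$$h(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\ \mathbb E\Big[\exp\Big(-\sum_{i<m}|v_i^TG|^p\Big)\,\Big|\,e^TG=z\Big].$$

This function is even, and it is log-concave by Prékopa's theorem. It has integral $F_1$, and $h(0)=F_2/\sqrt{2\pi}$.

With $\lambda=2h(0)/F_1$, the function $h(0)e^{-\lambda|z|}$ has the same integral as $h$. By log-concavity, $h(z)-h(0)e^{-\lambda z}$ changes sign at most once on $(0,\infty)$, from positive to negative. Integrating against the decreasing function $e^{-|v_m|^pz^p}$ and using (16), we get

$$F\ge F_1\big(1+c_0|v_m|^p/\lambda^p\big)^{-1/p}.$$

Equivalently,

$$F^{-p}\le F_1^{-p}+c\,|v_m|^pF_2^{-p}.$$

Finally, $\Delta_{S\cup\{m\}}$ is $|v_m|^2$ times the Gram determinant of the projected vectors indexed by $S$. Applying the induction hypothesis to $F_1$ and $F_2$ gives (15). □

## B. Proof of Lemma 9 (Separation)

Let $\mathcal F$ be a finite $\eta$-net of the unit sphere of $E$. A seminorm with values in $(1,D)$ on $\mathcal F$ takes values between $1-\eta D/(1-\eta)$ and $D/(1-\eta)$ on the whole sphere. For small $\eta$, the ratio of these numbers is less than $D_p(E)$.

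Hence the convex cone of functions $x\mapsto\sum_i|\theta_i^Tx|^p$ on $\mathcal F$ is disjoint from the open box $(1,D^p)^{\mathcal F}$. Separating the two sets gives a nonzero signed measure $\lambda=\lambda_+-\lambda_-$ on $\mathcal F$ whose integral is nonpositive on the cone and nonnegative on the box. That is,

$$\int|\theta^Tx|^pd\lambda_+(x)\le\int|\theta^Tu|^pd\lambda_-(u)\quad\text{for all }\theta,\qquad\lambda_+(\mathcal F)\ge D^p\lambda_-(\mathcal F).$$

The second inequality shows that $\lambda_+\ne0$, and the first then shows that $\lambda_-\ne0$. Draw $x$ and $u$ from the normalizations of $\lambda_+$ and $\lambda_-$. □
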